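# Beyond the Strong Ceiling: Optimal Weak-to-Strong Generalization through Teacher Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong model trained by a weak teacher is usually measured against a *ceiling*, the same model trained on true labels. We show that this ceiling can be exceeded by a polynomial factor in sample size. We use the setting of Oh, Song and Yun (2025), where a linear CNN supervises a two-layer ReLU CNN and a fraction $p_{\rm b}$ of the data carries both an easy and a hard signal. They found a benign overfitting threshold proportional to $p_{\rm b}^{-2}$. In a regime lying between the two they studied, we lower this threshold to $p_{\rm b}^{-1}$ and prove that no relabeling, data selection or early stopping lowers it further. A teacher that mislabels an order-$p_{\rm b}$ fraction of the easy data attains the optimum. True labels can require $p_{\rm b}^{-1/3}$ times more samples, even with the best stopping time, and so can a better-trained teacher.

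## 1 Introduction

Burns et al. (2024) observed that a strong student can outperform the weak teacher that labels its data. They measured success by how much of the gap to a *strong ceiling* the student recovers, where the ceiling is the strong model trained on true labels. Much of the subsequent theory explains the gain over the teacher (Lang et al., 2024; Wu and Sahai, 2025; Wu et al., 2026; Oliveira and Paquette, 2026).

Shin et al. (2025) attribute the gain to examples containing both an easy and a hard pattern. Oh, Song and Yun (2025), henceforth OSY, prove that gradient descent on a ReLU CNN realizes this mechanism. Let $n$ be the student's sample size, $\|\nu\|$ the strength of the hard signal, $\sigma_p$ the noise level and $d$ the dimension, and put
$$K=\frac{n\|\nu\|^4}{\sigma_p^4d}.$$
In their data-scarce regime, overfitting changes from harmful to benign at $Kp_{\rm b}^2\asymp1$. The same quantity governs their data-abundant error bound. They suggest that selecting data could give further gains.

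Less is known about beating the ceiling. The closest result is that of Ildiz et al. (2025): in ridgeless linear regression, a designed teacher can be better than true labels, but it does not change the exponent of the scaling law. Li and Cai (2026) show that a supervisor's accuracy does not determine its value. Huang et al. (2025) prove that flipping labels afresh at every step helps a CNN by preventing memorization. Vashisht et al. (2024) find experimentally that pretraining on noisy labels promotes complex features. A teacher's mistakes are fixed, however, and the student eventually memorizes them. We therefore ask:

> *How far can the choice of supervision lower the threshold, and are true labels the best choice?*

### 1.1 Summary of Contributions

We study an *intermediate regime*, in which data are abundant for the easy signal and scarce for the hard signal.

- For every choice of labels, training subset and stopping time, the student fails on hard data unless $Kp_{\rm b}\gtrsim1$ (Theorem 3.2).
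- True labels obey a stronger lower bound at every stopping time (Theorem 3.3).
- For a teacher with error $\epsilon$ on easy data, we locate the benign–harmful transition up to constants (Theorem 3.4). For a suitable $\epsilon\asymp p_{\rm b}$, it occurs at the optimal value $Kp_{\rm b}\asymp1$.
- We give an example in which a teacher trained by OSY's algorithm beats true labels by a factor $p_{\rm b}^{-1/3}$ in sample size. Multiplying the teacher's sample size by a constant destroys this advantage (Theorem 5.1).

## 2 Problem Setting

The distribution, architectures and training algorithms are those of OSY.

### 2.1 Data Distribution

Fix mutually orthogonal *easy signals* $\mu_{\pm1}\in\mathbb R^d$ of norm $\|\mu\|$ and *hard signals* $\nu_{\pm1}\in\mathbb R^d$ of norm $\|\nu\|$. Let $\Pi$ be the projection onto the orthogonal complement of these four vectors.

**Definition 1.** A sample $(X,y)$ has a uniform label $y\in\{\pm1\}$ and three patches in random order. One patch is independent noise $\xi\sim\mathcal N(0,\sigma_p^2\Pi)$. The other two are:

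- $(\mu_y,\mu_y)$ with probability $p_{\rm e}$ (*easy-only*);
- $(\mu_y,\pm\nu_y)$ with probability $p_{\rm b}$ (*both-signal*);
- $(\pm\nu_y,\pm\nu_y)$ with probability $p_{\rm h}$ (*hard-only*).

All signs are independent and uniform.

### 2.2 Neural Network Architecture

The weak model is $X\mapsto\sum_{x\in X}\langle w,x\rangle$, where $x$ runs over the patches. With $\sigma$ denoting the ReLU, the strong model is
$$f(X)=\sum_{x\in X}F(x),\qquad F(x)=\frac1m\sum_{s=\pm1}\sum_{r=1}^m s\,\sigma(\langle w_{s,r},x\rangle).$$

### 2.3 Training Scenario

Both models use gradient descent with step size $\eta$ and the loss $\ell(z)=\log(1+e^{-z})$. We take $\sigma'(0)=0$. The weak model starts from zero and is trained on $n_{\rm wk}$ correctly labeled samples.

The strong model starts from independent filters $w_{s,r}(0)\sim\mathcal N(0,\sigma_0^2I)$. It is trained on $n$ fresh samples $(X_i,y_i)$ with objective
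$$\mathcal L=\frac1n\sum_{i=1}^n\ell(\hat y_if(X_i)).$$
In weak-to-strong training, $\hat y_i$ is the sign of the teacher's output. For the ceiling, $\hat y_i=y_i$. To cover data selection we also allow $\hat y_i=0$, which discards sample $i$.

Write $f_t,F_t,\mathcal L_t$ for these objects at iteration $t$. Let $\mathrm{Err}(t)=\mathbb P[yf_t(X)<0]$ on a fresh sample, and let $\mathrm{Err}_{\rm h}(t)$ be the same probability conditioned on hard-only data.

## 3 Provable Limits and Benefits of Weak Supervision

Fix a horizon $T^*\ge3$ and a failure probability $\delta\in(0,1/2)$. Define
$$\theta=\frac{\|\mu\|^2}{\sigma_p^2d},\qquad \phi=\frac{\|\nu\|^2}{\sigma_p^2d},\qquad \kappa=n\theta,\qquad h=\frac{\eta\sigma_p^2d}{mn},\qquad \tau=ht,$$
$$L=\log T^*,\qquad \beta=n\sqrt{\log(n/\delta)/d},\qquad R=(1+\beta)L.$$
Thus $K=n\phi^2d$, and $\tau$ measures time on the scale of noise memorization. Throughout, $C$ is a sufficiently large absolute constant and $c$ is a small positive absolute constant.

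**Condition 3.1 (Intermediate Regime).**

- **(A1)** $p_{\rm h}\le p_{\rm b}\le1/C$, $\ np_{\rm h}\ge C\log(1/\delta)$, $\ m\ge C\log(n/\delta)$ and $d\ge Cn$.
- **(A2)** $\theta\le1$, $\ \kappa\ge1$ and $n\phi L\le1/C$.
- **(A3)** $0<\sigma_0\|\mu\|\le1$, $\ \sigma_0\sigma_p\sqrt{d\log(n/\delta)}\le\sqrt m/C$ and $h\le1/(C\kappa^2)$.
- **(A4)** Either (i) $\beta\kappa L\le1/C$, or (ii) $\sigma_0\sigma_p\sqrt d\ge CR$ and $CR^5\le\min\{np_{\rm h},1/\theta\}$.

Assumption (A2) defines the regime. For small $p_{\rm b}$, OSY treat $\kappa\lesssim1/L$ and $np_{\rm b}\phi\gtrsim L$. They also assume $Kp_{\rm b}^2\gtrsim\kappa L$, which places the transition inside the first of these ranges. We drop that assumption.

Alternative (A4)(i) requires high dimension and permits arbitrarily small initialization. Alternative (ii) uses larger initialization and permits $n\gg\sqrt d$.

The three theorems below assume Condition 3.1. They hold on a single event of probability at least $1-\delta$, simultaneously for all the labelings they describe.

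### 3.1 Lower Bounds

**Theorem 3.2 (Any Supervision).** If $Kp_{\rm b}\le c$, then $\mathrm{Err}_{\rm h}(t)\ge1/5$ for every $\hat y\in\{-1,0,1\}^n$ and every $t\le T^*$.

The labels may depend on the whole sample and on the initialization. The theorem therefore covers every relabeling and selection rule.

**Theorem 3.3 (True Labels).** Suppose $\hat y\in\{\pm1\}^n$ is correct on all easy-only and both-signal samples. If
$$K\left(p_{\rm h}+\frac{p_{\rm b}^2}{\sqrt{p_{\rm h}}}+\frac{\log^2(2\kappa)}{\kappa^2p_{\rm h}}\right)\le c,$$
then $\mathrm{Err}_{\rm h}(t)\ge1/5$ for every $t\le T^*$.

Appendix B proves both theorems. When $p_{\rm h}=p_{\rm b}^{4/3}$ and $\kappa\ge p_{\rm b}^{-2}$, true labels require $K\gtrsim p_{\rm b}^{-4/3}$.

### 3.2 Training with an Imperfect Teacher

**Definition 2.** Labels $\hat y\in\{\pm1\}^n$ have *error profile* $(\epsilon,\zeta)$ if each class has between $\epsilon n/4$ and $\epsilon n$ mislabeled easy-only samples, and at most $\zeta p_{\rm b}n$ other samples are mislabeled.

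**Theorem 3.4 (Weak-to-Strong Training).** Let the labels have error profile $(\epsilon,\zeta)$ with $0\le\epsilon\le1/C$ and $p_{\rm h}/p_{\rm b}\le\zeta\le1/C$. Put
$$\gamma=\epsilon+\kappa^{-1},\qquad V=p_{\rm b}+\epsilon+\kappa^{-2},$$
and suppose $\gamma\ge Cp_{\rm b}$. Then for every $t\le T^*$ with $\tau\ge16/\gamma^2$:

1. The training loss satisfies $\mathcal L_t=O(R^2/\tau)$.
2. *(Benign overfitting.)* Suppose $\sigma_0\sigma_pd^{3/2}\le\sqrt m$, and suppose that
$$\text{(a)}\ \ \zeta\le\frac{\sqrt\gamma}{C\log(4/\gamma)}\qquad\text{or}\qquad\text{(b)}\ \ \sigma_0\|\nu\|\ge np_{\rm b}\phi\log(4/\gamma).$$
Then both $\mathrm{Err}(t)$ and $\mathrm{Err}_{\rm h}(t)$ are at most $2\exp(-cKp_{\rm b}^2/V)$.
3. *(Harmful overfitting.)* If $Kp_{\rm b}^2/V\le c$, then $\mathrm{Err}_{\rm h}(t)\ge1/5$.

The proof is in Appendix C. At $\kappa\asymp1$ the transition agrees with OSY's. When $V\asymp p_{\rm b}$ it matches Theorem 3.2. For small $p_{\rm b}$, here are two ways to reach this optimum. Under (A4)(i), both allow logarithmic width and arbitrarily small initialization.

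- *A teacher that errs only on hard-only data.* Take $\epsilon=0$, $p_{\rm h}\le p_{\rm b}^2$ and $\zeta=2p_{\rm b}$. The optimum is attained whenever $p_{\rm b}^{-1/2}\le\kappa\le1/(Cp_{\rm b})$.
- *Random mistakes.* Take $p_{\rm h}=p_{\rm b}^{8/5}$ and $\kappa\ge p_{\rm b}^{-2}$, and flip each true label once with probability $Cp_{\rm b}$. With high probability the profile is $(Cp_{\rm b},p_{\rm b}^{3/5})$, and (a) holds. Thus $K\gtrsim p_{\rm b}^{-1}$ suffices, whereas true labels require $K\gtrsim p_{\rm b}^{-6/5}$.

## 4 Key Theoretical Insights

This section is informal. Let $\alpha_i$ be the accumulated loss derivative of sample $i$. The hard signal grows with the total weight of the samples that contain it. The noise in a test prediction grows with $\|\alpha\|_2$. Success therefore requires $KQ\gtrsim1$, where
$$Q=\frac{\big(\sum_{i\text{ has a hard signal}}\alpha_i\big)^2}{n\|\alpha\|_2^2}.$$
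In OSY's data-scarce regime all weights are comparable, so $Q\asymp p_{\rm b}^2$. Cauchy–Schwarz gives $Q\lesssim p_{\rm b}$, and this value is reached by spreading the weight evenly over the both-signal samples alone.

True labels can fail to produce such weights. If an easy patch contributes $M$ to the margin, the three data types have loss derivatives of about $e^{-2M}$, $e^{-M}$ and $1$. The both-signal weight is the geometric mean of the other two. Early on, the many easy-only samples dominate $\|\alpha\|_2$. Later, the few hard-only samples do. The suppression of both-signal data is an instance of gradient starvation (Pezeshki et al., 2021).

Mislabeled easy-only samples push $M$ down, and hold it to about $\frac12\log(\tau/\gamma)$. Two easy patches then nearly fit a sample, but one does not. Correct easy-only samples drop out of training, while both-signal samples keep contributing. Memorizing $\epsilon n$ mistakes adds noise, but only a constant factor more when $\epsilon\asymp p_{\rm b}$. Conditions (a) and (b) ensure that the filters carrying the hard signal stay active until this late phase.

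**Practical insight.** Mistakes on easy examples can act as implicit data selection. Correcting them may remove the pressure that makes a student learn harder features.

## 5 An Example with a Trained Teacher

Let $1/p$ be a large integer. Choose the distribution with
$$\sigma_p=1,\quad d=p^{-50},\quad \|\mu\|^2=p^{-23},\quad \|\nu\|^2=p^{-11},\quad p_{\rm b}=p,\quad p_{\rm h}=p^{4/3}.$$
Set $m=d^3$, $\sigma_0=1/\|\mu\|$, $\eta=d^{-2}$ and $T^*=\lfloor\exp(d^{1/100})\rfloor$. Put $n_0=p^{-29}$, so that $Kp_{\rm b}=n/n_0$.

**Theorem 5.1 (Weak Labels Beat True Labels).** There are teacher sample sizes $n_1<n_2$, both of order $p^{-4}\log(1/p)$, with the following property. Fix any positive number of teacher iterations and any $n\in[n_0,\,cn_0p^{-1/3}]$. With probability $1-o(1)$ as $p\to0$:

1. If $n_{\rm wk}=n_1$, then for every $t\in[d^6,T^*]$ the student fits all its pseudo-labels, and $\mathrm{Err}(t),\mathrm{Err}_{\rm h}(t)\le2e^{-cn/n_0}$.
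2. With true labels, $\mathrm{Err}_{\rm h}(t)\ge1/5$ for every $t\le T^*$.
3. If $n_{\rm wk}=n_2$, then $\mathrm{Err}_{\rm h}(t)\ge1/5$ for every $t\le T^*$.

The proof is in Appendix D. At $n\approx n_0p^{-1/6}$, the overall test errors compare as follows.

| Model | Test error |
|---|---|
| Teacher trained on $n_1$ samples | $\Theta(p)$ |
| Strong model on true labels, best stopping time | at least $p^{4/3}/5$ |
| Student of the teacher trained on $n_2$ samples | at least $p^{4/3}/5$ |
| Student of the teacher trained on $n_1$ samples | at most $2\exp(-cp^{-1/6})$ |

## 6 Conclusion

In the intermediate regime, the best threshold obtainable by choosing labels, samples and stopping time is $Kp_{\rm b}\asymp1$. An imperfect teacher attains it without early stopping, while true labels can miss it by a polynomial factor.

**Limitations and future work.** The lower bounds concern gradient descent on this network and are not information-theoretic. Theorem 5.1 uses a wide network and an initialization much larger than OSY's. For vanishing initialization, we prove the separation with random mistakes and the smaller factor $p_{\rm b}^{-1/5}$. We do not know whether a linear teacher can achieve a separation there, and we do not claim that the exponent $1/3$ is the largest possible.

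## Appendix A. Proof Preliminaries

**Notation.** In Appendices A–C, $c$ and the constants in $\lesssim$ and $\asymp$ do not depend on $C$, which is chosen last. We omit the current time $t$ and write $\Delta a=a(t+1)-a(t)$. Unmarked norms are Euclidean or operator norms. A filter is *active* on a patch if their inner product is positive.

Let $\mathcal B$ and $\mathcal H$ index the both-signal and hard-only samples. Let $k_i\in\{0,1,2\}$ be the number of easy patches in $X_i$. Put
$$\lambda_i=\hat y_iy_i,\qquad q_i=\hat y_if_t(X_i),\qquad g_i=\frac1{1+e^{q_i}},\qquad \alpha_i=h\sum_{t'<t}g_i(t')\le\tau.$$
For discarded samples set $g_i=\alpha_i=0$. Statements about the dynamics of individual samples refer to retained ones. Finally, let $\bar w=\frac1m\sum_{s,r}s\,w_{s,r}$.

### A.1 Properties of Sampling and Initialization

**Lemma A.1.** With probability at least $1-\delta$, the following hold for all $s$, all $i$ and all signals $v\in\{\mu_{\pm1},\pm\nu_{\pm1}\}$.

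- **(E1)** Each class has at least $n/3$ easy-only samples. Each of the four vectors $\pm\nu_{\pm1}$ occurs in at least $np_{\rm b}/8$ both-signal samples. Also $|\mathcal B|\le2np_{\rm b}$ and $np_{\rm h}/2\le|\mathcal H|\le2np_{\rm h}$.
- **(E2)** The matrix $\Gamma=(\langle\xi_i,\xi_j\rangle/(\sigma_p^2d))_{ij}-I$ satisfies $\max_{ij}|\Gamma_{ij}|\lesssim\beta/n$ and $\|\Gamma\|\lesssim\sqrt{n/d}$.
- **(E3)** At least $0.4m$ indices $r$ have $\langle w_{s,r}(0),\xi_i\rangle>\sigma_0\sigma_p\sqrt d/100$. At least $0.4m$ have $\langle w_{s,r}(0),v\rangle>0$, and at least $0.1m$ have $\langle w_{s,r}(0),v\rangle>\sigma_0\|v\|$. Moreover, $\frac1m\sum_r\sigma(\langle w_{s,r}(0),v\rangle)\le\sigma_0\|v\|$.
- **(E4)** $|F_0(v)|\lesssim\sigma_0\|v\|\sqrt{\log(1/\delta)/m}$, $\ |f_0(X_i)|\le1$, and $\sup_{\|x\|=1}|F_0(x)|\lesssim\sigma_0\sqrt{d/m}$.
- **(E5)** $\|\bar w(0)\|\le2\sigma_0\sqrt{d/m}$. The component of $\bar w(0)$ orthogonal to all signals and all $\xi_i$ has norm at least $\sigma_0\sqrt{d/m}$.

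*Proof.* We use standard concentration inequalities (Vershynin, 2018). Chernoff bounds give (E1). Bernstein's inequality and the singular value bounds for Gaussian matrices give (E2).

Given the data, the three events counted in (E3) have probability at least $0.49$, $0.5$ and $0.15$, independently over $r$. The last average has mean $\sigma_0\|v\|/\sqrt{2\pi}$. Hoeffding's inequality gives (E3).

For fixed $x$, $F_0(x)$ is centered with subgaussian norm $O(\sigma_0\|x\|/\sqrt m)$. Together with (A1) and (A3), this gives the first two parts of (E4). Symmetrization and the contraction principle bound the expectation of the supremum by $O(\sigma_0\sqrt{d/m})$. The supremum is $\sqrt{2/m}$-Lipschitz in the filters, so Gaussian concentration completes (E4).

Finally, $\bar w(0)\sim\mathcal N(0,2\sigma_0^2I/m)$ is independent of the data and $d\ge Cn$, so chi-square concentration gives (E5). ∎

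This event does not involve $\hat y$. We work on it throughout Appendices A–C.

### A.2 Signal-Noise Decomposition

We use the decomposition of Cao et al. (2022) and Kou et al. (2023). The update is
$$\Delta w_{s,r}=\frac{sh}{\sigma_p^2d}\sum_i\hat y_ig_i\sum_{x\in X_i}\mathbf 1[\langle w_{s,r},x\rangle>0]\,x .$$

*Noise.* Let $u_{s,r,i}=\langle w_{s,r}(0),\xi_i\rangle$ and
$$\rho_{s,r,i}=h\sum_{t'<t}g_i(t')\mathbf 1[\langle w_{s,r}(t'),\xi_i\rangle>0]\in[0,\alpha_i].$$
Then
$$\langle w_{s,r},\xi_i\rangle=u_{s,r,i}+s\hat y_i\rho_{s,r,i}+x_{s,r,i},\qquad x_{s,r,i}=s\sum_j\Gamma_{ij}\hat y_j\rho_{s,r,j}.$$
Define
$$b_i=\frac1m\sum_{s,r}s\hat y_i\big[\sigma(u_{s,r,i}+s\hat y_i\rho_{s,r,i})-\sigma(u_{s,r,i})\big],\qquad \chi_i=\frac1m\sum_{s,r}|x_{s,r,i}|.$$
Each summand of $b_i$ is nondecreasing and 1-Lipschitz in $\rho_{s,r,i}$, so $0\le\Delta b_i\le2hg_i$. Also $\hat y_i(F_t-F_0)(\xi_i)$ lies within $\chi_i$ of $b_i$.

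*Easy signals.* Put $S_y=\sum_{i:y_i=y}\lambda_ik_i\alpha_i$ and $\hat M_y=y(F_t-F_0)(\mu_y)$. The product $\langle w_{s,r},\mu_y\rangle$ changes by $sy\theta\Delta S_y$ when it is positive, and is otherwise frozen. Hence
$$\Delta\hat M_y=a_y\theta\,\Delta S_y\quad\text{for some }a_y=a_y(t)\in[0,2].\tag{1}$$
If $S_y\ge0$ at all times up to $t$, then
$$0.4\,\theta S_y\le\hat M_y\le\theta S_y+1.\tag{2}$$
Indeed, every initially active filter with $s=y$ stays active and gains $\theta S_y$. Each filter with $s=-y$ has output between zero and its initial output. Now apply (E3) and $\sigma_0\|\mu\|\le1$.

*Hard signals.* For $v=\pm\nu_y$, the update gives
$$|\Delta F_t(v)|\le4\phi\sum_{i\in\mathcal B\cup\mathcal H}\Delta\alpha_i.\tag{3}$$

Combining the three kinds of patches with (E4),
$$|q_i-\lambda_ik_i\hat M_{y_i}-b_i|\le1+8\phi\|\alpha\|_1+\chi_i.\tag{4}$$

### A.3 Properties Valid for All Labels

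**Lemma A.2.** For any labels there is a set $\mathcal I$ of *irregular* samples with the properties below. Call the other samples *regular*. Let $S'_y$ be the part of $S_y$ contributed by regular samples, and define $M_y(0)=0$ and $\Delta M_y=a_y\theta\Delta S'_y$. For all $t\le T^*$:

- **(P1)** For every $i$, at least $0.4m$ filters $w_{\hat y_i,r}$ are active on $\xi_i$ at all times. Hence $0.4hg_i\le\Delta b_i\le2hg_i$ and $b_i\asymp\alpha_i$.
- **(P2)** $|\mathcal I|\lesssim np_{\rm h}/C$, and $\sum_{i\in\mathcal I}\alpha_i^l\lesssim C^{-1}\min\{np_{\rm h},1/\theta\}\min\{1,\tau\}^l$ for $l=1,2$.
- **(P3)** $|M_y-\hat M_y|+\theta|S_y-S'_y|\lesssim\min\{1,\tau\}/C$, and $e^{|M_y|}\lesssim1+\kappa\tau$.
- **(P4)** Regular samples satisfy $|q_i-\lambda_ik_iM_{y_i}-b_i|\le5$. All samples satisfy $|q_i|\lesssim R$.

*Proof.* Let $A_0\ge2$ be an absolute constant fixed below. Let $T\le T^*$ be the last time at which $\|\alpha\|\le A_0\sqrt nL$. We prove the claims on $[0,T]$ and then show that $T=T^*$. On this interval $8\phi\|\alpha\|_1\le1$, and
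$$|x_{s,r,i}|\lesssim\beta\min\{\tau,A_0L\}.\tag{5}$$
Let $\mathcal I$ consist of the samples with $\chi_i(t)>1$ for some $t\le T$.

*Under (A4)(i).* By (5), $\mathcal I$ is empty. For $\tau\le1/\kappa$ we have $|\hat M_y|\le4$ and $b_i\le2$, so (4) gives $g_i\gtrsim1$. Thus $\alpha_i\gtrsim\min\{\tau,1/\kappa\}$ at all times. On the other hand, (5) gives $|x_{s,r,i}|\lesssim A_0\beta\kappa L\min\{\tau,1/\kappa\}$, so $|x_{s,r,i}|\le\alpha_i$. By induction, every filter with $s=\hat y_i$ and $u_{s,r,i}>0$ has $\rho_{s,r,i}=\alpha_i$ and stays active. This proves (P1).

*Under (A4)(ii).* By (5), $|x_{s,r,i}|\le\sigma_0\sigma_p\sqrt d/100$, so (E3) gives (P1).

To count $\mathcal I$, partition $[0,T]$ according to the value of $\lfloor4\max_{ij}|\Gamma_{ij}|\,\|\alpha(t)\|_1\rfloor$. There are $O(A_0R)$ intervals, and each $\chi_i$ varies by at most $1/2$ within an interval. At the first time in an interval,
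$$\|\chi\|\le2\|\Gamma\|\|\alpha\|\lesssim A_0R,$$
so $O((A_0R)^2)$ coordinates of $\chi$ exceed $1/2$. Therefore $|\mathcal I|\lesssim(A_0R)^3$.

*Growth bounds.* Let $D\lesssim A_0R$ bound the right side of (4) for all samples on $[0,T]$. If $\lambda_i=1$ and $k_i\ge1$, then $g_i\le e^{D-\hat M_{y_i}}$. This follows from (4) when $\hat M_{y_i}\ge0$, and from $g_i\le1$ otherwise. Since $|\Delta\hat M_y|\le4\kappa h\le1$, equation (1) gives $\Delta e^{\hat M_y}\le8e^D\kappa h$. The same argument applies to $-\hat M_y$. Hence
$$e^{|\hat M_y|}\le1+8e^D\kappa\tau,\qquad \Delta e^{b_i}\le4hg_ie^{b_i}\le4he^{D+2|\hat M_{y_i}|}.\tag{6}$$
As $\kappa\tau\le T^*$, we obtain $|\hat M_y|,b_i,\alpha_i,|q_i|\lesssim A_0R$.

In particular, $\alpha_i\lesssim A_0R\min\{1,\tau\}$. The bound on $|\mathcal I|$ and (A4) now give (P2). The first part of (P3) follows, because its left side is at most $6\theta\sum_{\mathcal I}\alpha_i$. With (4), this gives (P4).

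Finally, repeat the derivation of (6) for $M_y$ and the regular samples, now with $D=5$. This gives the rest of (P3). It also gives $\alpha_i\lesssim L$ for regular samples, with a constant independent of $A_0$. By (P2), $\sum_{\mathcal I}\alpha_i^2\le n$. We can therefore fix $A_0$ so that $\|\alpha(T)\|\le(A_0-1)\sqrt nL$. One step adds at most $h\sqrt n$ to this norm, so $T=T^*$. ∎

For a regular sample, write $z_i=\lambda_ik_iM_{y_i}$. Properties (P1) and (P4) give
$$g_i\asymp\frac1{1+e^{z_i+b_i}},\qquad \Delta e^{b_i}\asymp\frac h{e^{-b_i}+e^{z_i}}.\tag{7}$$
Summing and using $b_i\ge0$ gives a time-dependent form of the logarithmic growth estimate of Meng et al. (2024):
$$1+ch\sum_{t'<t}\frac1{1+e^{z_i(t')}}\ \le\ e^{b_i}\ \le\ 1+\frac hc\sum_{t'<t}e^{-z_i(t')}.\tag{8}$$

Put $I_{k,y}=h\sum_{t'<t}e^{-kM_y(t')}$, so that $I_{0,y}=\tau$. If $M_y\ge0$ up to time $t$, then regular samples of class $y$ satisfy
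$$\begin{aligned}\alpha_i&\asymp\log(1+I_{k_i,y})&&\text{if correctly labeled or hard-only},\\ \alpha_i&\gtrsim\log(1+\tau)&&\text{if mislabeled}.\end{aligned}\tag{9}$$

## Appendix B. Proofs of Theorems 3.2 and 3.3

### B.1 Test Error Lower Bound

Let $Q=(\sum_{\mathcal B\cup\mathcal H}\alpha_i)^2/(n\|\alpha\|^2)$, with $Q=0$ if $\alpha=0$. The next proof simplifies the symmetrization used by Kou et al. (2023) and OSY.

**Lemma B.1.** If $KQ\le c$, then $\mathrm{Err}_{\rm h}(t)\ge1/5$.

*Proof.* Let $N$ be the largest value of $|F_t(v)|$ over the four vectors $v=\pm\nu_{\pm1}$. A hard-only test point is misclassified when $yF_t(\xi)<-2N$. The label is uniform and independent of $\xi$. Also $F_t(\xi)-F_t(-\xi)=\langle\bar w,\xi\rangle$, and $\xi$ is symmetric. Hence
$$\mathrm{Err}_{\rm h}(t)\ge\tfrac12\mathbb P[|F_t(\xi)|>2N]\ge\tfrac14\mathbb P[|\langle\bar w,\xi\rangle|>4N]\ge\frac14-\frac N{\sigma_p\|\Pi\bar w\|}.$$

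The update gives
$$\Pi(\bar w-\bar w(0))=\frac1{\sigma_p^2d}\sum_i\hat y_i\bar\rho_i\xi_i,\qquad \bar\rho_i=\frac1m\sum_{s,r}\rho_{s,r,i}\ge0.4\alpha_i.$$
By (E2), this vector has norm $\gtrsim\|\alpha\|/(\sigma_p\sqrt d)$. By (E5), $\|\Pi\bar w\|\ge\sigma_0\sqrt{d/m}\ge\|\bar w(0)\|/2$. The triangle inequality therefore gives
$$\sigma_p\|\Pi\bar w\|\gtrsim\sigma_0\sigma_p\sqrt{d/m}+\|\alpha\|/\sqrt d.$$

By (E4) and (3), $N\lesssim\sigma_0\|\nu\|\sqrt{\log(1/\delta)/m}+\phi\sum_{\mathcal B\cup\mathcal H}\alpha_i$. Thus
$$\frac N{\sigma_p\|\Pi\bar w\|}\lesssim\sqrt{\phi\log(1/\delta)}+\sqrt{KQ}.$$
Since $\phi\log(1/\delta)\le n\phi\le1/C$, the ratio is at most $1/20$. ∎

### B.2 Proof of Theorem 3.2

Cauchy–Schwarz gives $Q\le|\mathcal B\cup\mathcal H|/n\le4p_{\rm b}$. Apply Lemma B.1. ∎

### B.3 Proof of Theorem 3.3

We bound $Q$, and may assume $t\ge1$. Every sample with an easy patch is correctly labeled, so $S_y,M_y\ge0$ and both (2) and (9) apply.

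Cauchy–Schwarz gives $(\sum_{\mathcal H\cup\mathcal I}\alpha_i)^2\le3np_{\rm h}\|\alpha\|^2$. It remains to bound $Z=\sum_{\mathcal B\setminus\mathcal I}\alpha_i$. There are at least $n/4$ regular easy-only samples in each class, and at least $np_{\rm h}/4$ regular hard-only samples.

If $\tau\le1$, then (9) reads $\alpha_i\asymp I_{k_i,y_i}$. Cauchy–Schwarz in time gives $I_{1,y}^2\le\tau I_{2,y}$. For each class,
$$\|\alpha\|^2\gtrsim n(I_{2,y}^2+p_{\rm h}\tau^2)\ge2n\sqrt{p_{\rm h}}\,\tau I_{2,y}\ge2n\sqrt{p_{\rm h}}\,I_{1,y}^2.$$
Since $Z\lesssim np_{\rm b}\max_yI_{1,y}$, we get $Z^2/(n\|\alpha\|^2)\lesssim p_{\rm b}^2/\sqrt{p_{\rm h}}$.

If $\tau\ge1$, then (2) and (P3) give
$$Z\le S_1+S_{-1}\lesssim\theta^{-1}\log(1+\kappa\tau)\lesssim\frac n\kappa\log(2\kappa)\log(1+\tau).$$
The hard-only samples give $\|\alpha\|^2\gtrsim np_{\rm h}\log^2(1+\tau)$. Hence $Z^2/(n\|\alpha\|^2)\lesssim\log^2(2\kappa)/(\kappa^2p_{\rm h})$.

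In both cases Lemma B.1 applies. ∎

## Appendix C. Proof of Theorem 3.4

We have $\gamma\le2$. By (E1), (P2) and the error profile, the *regular* samples include:

- at least $n/4$ correct easy-only samples in each class;
- at least $\epsilon n/4-np_{\rm b}$ mislabeled easy-only samples in each class;
- at least $np_{\rm b}/10$ correct both-signal samples containing any given $\pm\nu_y$.

### C.1 Preserved Properties during Training

**Lemma C.1.** For all $t\le T^*$, we have $S_y\ge0$, $M_y\ge0$ and $\hat M_y\gtrsim\min\{1,\tau\}$.

*Proof.* We show by induction that
$$\theta S'_y\ge\min\{1/2,\ c_1\log(1+\tau)\}$$
for a small absolute constant $c_1$. If this holds up to time $t$, then (P3) and (2) give the three conclusions up to time $t$.

If $\theta S'_y>1$, one step reduces it by at most $2\kappa h\le1/2$. Otherwise, (2) and (P3) give $M_y\le3$. By (7) and (8), regular samples of class $y$ then satisfy two estimates:

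- Correct easy-only samples have $e^{b_i}\lesssim1+\tau$, so $g_i\gtrsim1/(1+\tau)$.
- Mislabeled samples have $e^{b_i}\gtrsim1+\tau$, so $g_i\lesssim1/(1+\tau)$.

The first group has at least $n/4$ members and the second at most $2n/C$. Thus $\theta\Delta S'_y\gtrsim\kappa h/(1+\tau)$, with a constant independent of $c_1$. Since $\kappa\ge1$ and $\Delta\log(1+\tau)\le h/(1+\tau)$, the induction closes. ∎

The next lemma is the main step. It shows how the mistakes restrain the easy signal.

**Lemma C.2.** There is an absolute constant $A$ such that $e^{2M_y}\le A(1+\tau)/\gamma$ for all $t\le T^*$.

*Proof.* The bound holds initially if $A\ge2$. Suppose it holds up to time $t$. If $e^{2M_y}$ is at most half the bound, the next step preserves the bound, because $2\Delta M_y\le8\kappa h\le\log2$.

Otherwise $M_y(t')\le M_y(t)+1$ for all $t'\le t$. Using (7), (8) and $M_y\ge0$, we estimate the regular samples of class $y$:

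- Correct easy-only samples have $g_i\lesssim e^{-2M_y}\lesssim\gamma/(A(1+\tau))$.
- Correct both-signal samples have $e^{b_i}\gtrsim1+\tau e^{-M_y}$, so $g_i\lesssim1/(1+\tau)$.
- Mislabeled easy-only samples have $e^{b_i}\lesssim1+\tau e^{2M_y}$, so $g_i\gtrsim1/(1+\tau)$.

Mislabeled both-signal samples only decrease $S'_y$. Hence, for absolute constants $A_1\ge1$ and $0<c_2\le1/8$ independent of $A$,
$$\Delta S'_y\le\frac{hn}{1+\tau}\left(\frac{A_1\gamma}A+A_1p_{\rm b}-c_2\epsilon\right).$$
Take $A=2A_1/c_2$. Since $p_{\rm b}\le\gamma/C$, the bracket is at most $c_2(\gamma-\epsilon)=c_2/\kappa$. Therefore
$$2\Delta M_y\le\frac{4c_2h}{1+\tau}\le\log\frac{1+\tau+h}{1+\tau},$$
which preserves the bound. ∎

Lemma C.2, together with (8) and (9), gives two bounds for regular samples at all times:
$$\alpha_i\lesssim U:=\min\Big\{\tau,\ \log\frac{4(1+\tau)}\gamma\Big\},\tag{10}$$
$$\alpha_i\gtrsim\log\Big(1+\frac{\sqrt\gamma\,\tau}{\sqrt{1+\tau}}\Big)\quad\text{if $i\in\mathcal B$ is correctly labeled}.\tag{11}$$
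Put $\tau_0=16/\gamma^2$ and $\Lambda=\log\tau$. For $\tau\ge\tau_0$ we have $\Lambda\ge1$, and both right sides are of order $\Lambda$.

**Lemma C.3.** For $\tau\ge\tau_0$, we have $\sum_{\mathcal B\cup\mathcal H}\alpha_i\lesssim np_{\rm b}\Lambda$ and $\|\alpha\|^2\asymp nV\Lambda^2$.

*Proof.* The first bound follows from (10) and (P2).

By (2), (P3) and Lemma C.2, $S_y\lesssim\Lambda/\theta=n\Lambda/\kappa$. The mislabeled samples have total weight $O(n(\epsilon+p_{\rm b})\Lambda)$. By the definition of $S_y$, the correct easy-only samples therefore have total weight $O(n\gamma\Lambda)$. Within a class, the regular ones number at least $n/4$ and have comparable weights by (9). Each thus has $\alpha_i\lesssim\gamma\Lambda$. Applying (10) and (P2) to the remaining samples,
$$\|\alpha\|^2\lesssim n(\gamma^2+\epsilon+p_{\rm b})\Lambda^2\lesssim nV\Lambda^2.$$

Conversely, the correct both-signal samples and the mislabeled easy-only samples give $\|\alpha\|^2\gtrsim n(p_{\rm b}+\epsilon)\Lambda^2$, by (11) and (9). To obtain the term $\kappa^{-2}$, consider two cases. If $M_1\le\Lambda/4$ up to time $t$, then $I_{2,1}\ge\sqrt\tau$, and (9) gives $\|\alpha\|^2\gtrsim n\Lambda^2$. Otherwise
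$$\Lambda/4\le4\theta\|\alpha\|_1\le4\theta\sqrt n\,\|\alpha\|.$$
In both cases $\|\alpha\|^2\gtrsim n\Lambda^2/\kappa^2$. ∎

**Lemma C.4.** Assume (a) or (b). For $\tau\ge\tau_0$ and $v\in\{\mu_y,\pm\nu_y\}$,
$$y(F_t-F_0)(v)\gtrsim np_{\rm b}\phi\Lambda.$$

*Proof.* For $v=\mu_y$, use Lemma C.1 and $n\phi\Lambda\le n\phi L\le1$.

Let $v=\pm\nu_y$, and let $k_i(v)$ count the patches of $X_i$ equal to $v$. Define
$$J=\sum_i\lambda_ik_i(v)\alpha_i,\qquad P=2\sum_{i\in\mathcal B\cup\mathcal H:\ \lambda_i=-1}\alpha_i.$$
The process $P$ is nondecreasing and bounds the total decrease of $J$ up to time $t$. By (10), (P2) and $p_{\rm h}\le\zeta p_{\rm b}$, we have $P\lesssim\zeta np_{\rm b}U$. By (11),
$$J\ge cnp_{\rm b}\log\Big(1+\frac{\sqrt\gamma\,\tau}{\sqrt{1+\tau}}\Big)-P.\tag{12}$$

For $\tau\ge\tau_0$, this gives $J\gtrsim np_{\rm b}\Lambda$. For $\tau\le\tau_0$, the first term in (12) is $\gtrsim np_{\rm b}\sqrt\gamma\min\{1,\tau\}$, while $P\lesssim\zeta np_{\rm b}\min\{1,\tau\}\log(4/\gamma)$.

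Now fix $t$ with $\tau\ge\tau_0$ and set $D=\phi\max_{t'\le t}(-J(t'))\ge0$. The preceding bounds give $D=0$ under (a), and $D\le\sigma_0\|\nu\|$ under (b). Also $D\le\phi P$.

While $\langle w_{s,r},v\rangle$ is positive, it changes by $sy\phi\Delta J$. In any step it changes by at most $8\phi hnp_{\rm b}$. Consider the outputs on $v$ of three groups of filters.

- A filter with $s=y$ and initial product above $D$ stays active and gains $\phi J$. By (E3), there are at least $0.1m$ of these.
- Any other filter with $s=y$ loses at most $D\le\phi P$.
- A filter with $s=-y$ gains at most $8\phi hnp_{\rm b}+\phi P$. Indeed, if it is active at time $t$, its current active period began either at initialization or within one step of zero. During that period it gained at most $\phi P$.

Since $\zeta,h\le1/C$, we conclude that
$$y(F_t-F_0)(v)\ge\phi\,(0.1J-2P-8hnp_{\rm b})\gtrsim np_{\rm b}\phi\Lambda.\qquad∎$$

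### C.2 Convergence of Training Loss

Split the vector $\Delta q$ according to the type of patch.

- By (1), the easy part has inner product $\sum_ya_y\theta(\Delta S_y)^2/h\ge0$ with $g$. Its norm is at most $8\kappa h\|g\|$.
- By (3), the hard part has norm at most $8n\phi h\|g\|$.
- By (P1), coordinate $i$ of the noise part lies within $\frac1m\sum_{s,r}|\Delta x_{s,r,i}|$ of the interval $[0.4hg_i,2hg_i]$. The vector of these errors has norm at most $2\|\Gamma\|h\|g\|$.

Thus $\langle g,\Delta q\rangle\ge0.3h\|g\|^2$ and $\|\Delta q\|\lesssim\kappa h\|g\|$. Since $\ell''\le1/4$ and $\kappa^2h\le1/C$,
$$n\Delta\mathcal L\le-\langle g,\Delta q\rangle+\|\Delta q\|^2/8\le-h\|g\|^2/4.$$
The inequality $\ell(q)\lesssim(1+|q|)|\ell'(q)|$ and (P4) give $\mathcal L\lesssim R\|g\|/\sqrt n$. Hence $\Delta\mathcal L\le-ch\mathcal L^2/R^2$, and so $\Delta(1/\mathcal L)\ge ch/R^2$. Summing proves part 1.

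### C.3 Test Error

Lemma C.3 gives $Q\lesssim p_{\rm b}^2/V$, so part 3 follows from Lemma B.1.

For part 2, condition on the label and the two signal patches of the test point. By Lemma C.4,
$$yf_t(X)\ge cnp_{\rm b}\phi\Lambda-|f_0(X)|-\frac1m\sum_{s,r}|\langle w_{s,r}(t)-w_{s,r}(0),\xi\rangle|.$$
By (E2) and $\rho_{s,r,i}\le\alpha_i$, each inner product is a centered Gaussian with variance at most $2\|\alpha\|^2/d$. By (E4) and $\sigma_0\sigma_pd^{3/2}\le\sqrt m$, we have $|F_0(x)|\lesssim\|x\|/(\sigma_pd)$. All signals have norm at most $\sigma_p\sqrt d$, so $f_0(X)$ has subgaussian norm $O(d^{-1/2})$.

By the triangle inequality and Lemma C.3, the two subtracted terms together have subgaussian norm $O(\Lambda\sqrt{nV/d})$. The conditional error is therefore at most
$$2\exp\left(-\frac{c\,n^2p_{\rm b}^2\phi^2d}{nV}\right)=2\exp(-cKp_{\rm b}^2/V).\qquad∎$$

## Appendix D. Proof of Theorem 5.1

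Here $C$ is fixed, constants may depend on it, and $p\to0$. We take $\delta=p$ and write $\Phi$ for the standard normal distribution function. The parameters give $\theta=p^{27}$ and $\phi=p^{39}$.

### D.1 Weak Model Training

In this subsection, $(X_i,y_i)$ denotes the teacher's sample, of size $n_{\rm wk}\asymp p^{-4}\log(1/p)$. Let $\bar x_i$ be the sum of the patches of $X_i$. The teacher has the form $w=d^{-1}\sum_i\omega_iy_i\bar x_i$, where
$$\omega_i(0)=0,\qquad \Delta\omega_i=\frac{h'}{1+e^{y_i\langle w,\bar x_i\rangle}},\qquad h'=\frac{\eta d}{n_{\rm wk}}\le1.$$

With probability $1-o(1)$, each class has $(1+O(p))n_{\rm wk}$ easy patches, and every entry of the normalized noise Gram matrix is within $p^{24}$ of the corresponding entry of the identity. Let $\omega_*=\max_i\omega_i$. The margin of sample $i$ then lies within $\iota\omega_*$ of $\omega_i$, where $\iota=n_{\rm wk}(4\theta+p^{24})\le p$.

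We claim that $\omega_i-\omega_j\le2\iota\omega_*$ at all times. The map $G(x)=x+h'/(1+e^x)$ is increasing, and
$$\omega_i(t+1)-\omega_j(t+1)\le2\iota\omega_*+G(\omega_i-\iota\omega_*)-G(\omega_j+\iota\omega_*).$$
If the claim holds at time $t$, the right side is at most $2\iota\omega_*$. Since $\omega_*$ increases, the claim follows by induction.

Thus $\omega_i=(1+O(p))\omega_*$ after any positive number of steps. Consequently,
$$y\langle w,\mu_y\rangle=(1+O(p))\theta n_{\rm wk}\omega_*,\qquad |\langle w,\nu_y\rangle|\le2\phi n_{\rm wk}\omega_*,$$
$$\|\Pi w\|=(1+O(p))\,\omega_*\sqrt{n_{\rm wk}/d}.$$
Put $z=\theta\sqrt{n_{\rm wk}d}=p^2\sqrt{n_{\rm wk}}$. In each class, the teacher's error is $\Phi(-2z(1+O(p)))$ on easy-only data and $\Phi(-z(1+O(p)))$ on both-signal data.

Define $z_1$ by $\Phi(-2z_1)=Cp$, and set
$$n_1=\lceil z_1^2p^{-4}\rceil,\qquad n_2=\lceil4p^{-4}\log d\rceil.$$
Since $z_1^2\sim\frac12\log(1/p)$, both have the stated order and $n_1<n_2$.

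For $n_{\rm wk}=n_1$, we have $pz_1^2\to0$. The easy-only error is therefore $(1+o(1))Cp$ in each class, and the both-signal error is $o(1)$. In the student's sample, the number of mislabeled easy-only points in each class is binomial with mean $(1+o(1))Cpn/2$. The expected number of other mislabeled points is $o(np)$. By Chernoff's and Markov's inequalities, the labels have profile $(Cp,1/C)$ with probability $1-o(1)$.

For $n_{\rm wk}=n_2$, both errors are at most $d^{-2+o(1)}$. Since $n\le d$, all easy-only and both-signal samples are correctly labeled with probability $1-o(1)$.

### D.2 Weak-to-Strong Training

For $n\in[n_0,n_0p^{-1/3}]$ and small $p$,
$$p^{-2}\le\kappa\le p^{-7/3},\qquad n\phi L\le p^9,\qquad R\le p^{-4.9},\qquad h=d^{-4}/n,$$
$$\sigma_0\sqrt d=p^{-13.5},\qquad \min\{np_{\rm h},1/\theta\}=p^{-27}.$$
Condition 3.1 therefore holds, with alternative (A4)(ii).

For part 1, apply Theorem 3.4 with $\epsilon=Cp$ and $\zeta=1/C$. We have $\sigma_0d^{3/2}\le\sqrt m$, and (b) holds because $\sigma_0\|\nu\|=p^6$. Also $V\le(C+2)p$, so $Kp_{\rm b}^2/V\gtrsim n/n_0$. For $t\ge d^6$ we have $\tau\ge d\ge16/\gamma^2$, and the test error bound follows. Moreover, $\mathcal L_t=O(R^2/d)<(\log2)/n$, so every training margin is positive.

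For parts 2 and 3, the labels satisfy the hypothesis of Theorem 3.3. The expression in that theorem is at most
$$3Kp^{4/3}=3p^{1/3}\,n/n_0.$$
This is below the required constant when $n\le cn_0p^{-1/3}$. ∎
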